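# Arithmetic Sketching for Low-Weight Vectors with Linear and Near-Linear Multiplicative Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arithmetic sketching scheme tests a long vector by applying a random linear map to it and running a small arithmetic circuit on the result. Boneh, Boyle, Corrigan-Gibbs, Gilboa, and Ishai (CRYPTO 2023) gave such schemes for vectors in $\mathbb F^n$ of Hamming weight exactly $w$, using $O(w^\omega)$ multiplication gates, and of weight at most $w$, using $w^{O(1)}$ gates. They asked whether these counts can be reduced. Assuming that $|\mathbb F|\ge n+O(w)$ and that multiplications by fixed scalars are free, we obtain:

- For weight exactly $w$, a scheme with sketch size $4w$, degree three, and $16w$ multiplication gates. It has perfect zero knowledge and errors $O(w/|\mathbb F|)$ and, like the earlier scheme, ends with a public rank test.
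- For weight at most $w$, a scheme with sketch size $2w+1$ and $O(w\log w)$ gates, but exponential degree. With sketch size $O(w)$ and an additional $1/\mathrm{poly}(w)$ soundness error, $O(w\log\log w)$ gates and polynomial degree suffice.
- A lower bound of $\Omega(w)$ gates for both languages, when the errors are small and $|\mathbb F|\gg w$. The first scheme is therefore asymptotically optimal.

We also show that perfectly complete, purely arithmetic schemes for weight at most $w$ need sketch size $2w+1$ if their error is to vanish over large fields for all $n$.

## 1 Introduction

Servers that hold shares or encryptions of a client's vector often need to know that the vector is sparse. For instance:

- In private aggregation, a bound on the weight limits how many counters one client can affect.
- In verifiable multi-point functions [8], the shares must expand to a vector with exactly $w$ non-zero entries.
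- In threshold private set intersection [9], the difference of two characteristic vectors must have few non-zero entries.

Boneh, Boyle, Corrigan-Gibbs, Gilboa, and Ishai [6], henceforth BBCGI, introduced *arithmetic sketching* to perform such checks with no help from the client. The servers locally compute shares of a short linear sketch and then securely evaluate a decision circuit on it. Linear operations need no communication, so the main cost is the number of multiplication gates in that circuit.

The low-weight schemes of BBCGI arrange the sketch as a $(w+1)\times(w+1)$ Hankel matrix. To test for weight exactly $w$, they mask this matrix with two dense random matrices, at a cost of $O(w^\omega)$ gates, where $\omega<2.38$ is the matrix-multiplication exponent. To test for weight at most $w$, they compute a determinant, which costs more. Their list of open questions asks about both costs [6, Section 8].

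We settle the first cost up to a constant factor and the second up to a logarithmic factor.

### 1.1 Our contributions

Table 1 summarizes the constructions. Throughout, $q=|\mathbb F|$, and the conventions of Section 2 apply.

**Exact weight with linearly many gates.** In Section 3 we give, for each $1\le\tau\le2w$, a degree-three scheme with sketch size $2w+\tau$ and $O(w^2/\tau)$ gates (Theorem 7). The choice $\tau=2w$ gives $16w$ gates. For any constant $\eta>0$, sketch size $2w+\lceil\eta w\rceil$ is compatible with $O(w)$ gates. The choice $\tau=1$ keeps the sketch size of BBCGI and uses $O(w^2)$ gates.

The sketch is a list of values of a rational function whose degree is the weight of the input. The circuit outputs a few random polynomial combinations of $1$ and this function, with every coordinate rescaled at random. These combinations hide everything but the degree. The public predicate recovers the degree by expanding each combination into $\tau$ rows of a matrix, so most of the matrix is never computed privately.

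The same test checks, with $O(w)$ gates, that the non-zero entries are roots of a given polynomial of constant degree (Theorem 8). For this task BBCGI evaluate the predicate on $w^2$ bins in each of $\lambda$ repetitions, and incur a $2^{-\lambda}$ completeness error [6, Theorem 29].

**Bounded weight with near-linearly many gates.** A test for weight *at most* $w$ must also hide the weight. In Section 4 we do this with circuits that output zero on every valid input. One uses $O(w\log w)$ gates (Theorem 12). The other uses $O(w\log(\lambda+\log w))$ gates and adds $2^{-\lambda}$ to the soundness error (Theorem 13). Both have higher degree than the degree-three scheme of BBCGI.

**Lower bounds.** In Section 5 we show that both languages need about $w/2$ gates, whatever the sketch size, degree, or public predicate (Theorem 14). We also extend the sketch-size bound of BBCGI for weight one [6, Corollary 31] to every $w$, with a weaker constant (Theorem 15).

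**Table 1.** Schemes for low-weight vectors. Size, degree, and gate count refer to the sketch and the private circuit.

| Language | Result | Size | Degree | Muls. | Soundness error |
|---|---|---|---|---|---|
| Weight $=w$ | [6, Thm. 22] | $2w+1$ | 3 | $O(w^\omega)$ | $O(w^2n/q)$ |
| | Thm. 7 | $2w+1$ | 3 | $O(w^2)$ | $O(w/q)$ |
| | Thm. 7 | $4w$ | 3 | $16w$ | $O(w/q)$ |
| Binary, weight $=w$ | [6, Cor. 28] | $3w+2$ | 3 | $O(w^\omega)$ | $O(w^2n/q)$ |
| | Thm. 8 | $O(w)$ | 4 | $O(w)$ | $O(w/q)$ |
| Weight $\le w$ | [6, Cor. 23] | $2w+1$ | 3 | $w^{O(1)}$ | $O(w^2n/q)$ |
| | Thm. 12 | $2w+1$ | $\le4^w$ | $O(w\log w)$ | $O(w^2/q)$ |
| | Thm. 13 | $\le4w+4$ | $w^{O(1)}$ | $O(w\log\log w)$ | $1/\mathrm{poly}(w)+O(w\log w/q)$ |

Our exact-weight schemes have completeness error $O(w/q)$. Theorem 22 of [6] states $2/(q-1)$, although its proof also incurs an $O(w^2n/q)$ term. Our bounded-weight schemes are perfectly complete.

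### 1.2 Related work

The Hankel test of BBCGI comes from sparse interpolation and sparsity testing [4, 11]. The closest other work is on threshold private set intersection. Ghosh and Simkin [9] used the Hankel test there, and Branco, Döttling, and Pu [7] test the degree of a rational function with roughly quadratic communication. Badrinarayanan et al. [2] reach quasi-linear communication using the half-GCD algorithm, and Ghosh and Simkin [10] reach it by hashing into buckets. These are interactive protocols rather than single arithmetic circuits of size independent of the field.

We use several known ideas.

- Sketching a set by values of a rational function is due to Minsky, Trachtenberg, and Zippel [16].
- Lemma 3 is a form of a lemma of Kissner and Song [14].
- Encodings that are decoded by a rank computation are due to Ishai and Kushilevitz [13]. Our matrix resembles the linear systems used to decode interleaved Reed–Solomon codes [5].
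- The recurrence in Section 4.1 is Thiele's continued fraction [18] with denominators cleared, evaluated by the usual divide and conquer [3, 17]. What we add is the analysis showing that it needs no zero tests, even on degenerate inputs.
- Section 4.2 combines bucketing, as in [10], with a truncation in the spirit of the probabilistic selection networks of Leighton, Ma, and Suel [15].
- The dimension argument in Appendix B is the classical one for secant varieties [1].

**Notation.** We write $[n]=\{1,\dots,n\}$ and let $\mathcal P_d$ be the space of polynomials in $\mathbb F[Z]$ of degree less than $d$. For $1\le w<n$, the languages $\mathcal L_{=w}$ and $\mathcal L_{\le w}$ consist of the vectors in $\mathbb F^n$ of Hamming weight exactly $w$ and at most $w$.

## 2 Definitions

We use the model of [6, Sections 2.2 and 4.1].

**Definition 1** (Arithmetic sketching scheme). A scheme for $\mathcal L\subseteq\mathbb F^n$ with sketch size $\ell$ has three parts:

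- A randomized algorithm $S$ samples $Q\in\mathbb F^{\ell\times n}$.
- An arithmetic circuit $D^{\rm priv}$, independent of $Q$ and $n$, maps the sketch $a=Qx$ and private uniform field elements to an output $y$.
- A predicate $D^{\rm pub}(y)$ accepts or rejects.

The *completeness error* is the largest probability of rejecting an $x\in\mathcal L$. The *soundness error* is the largest probability of accepting an $x\notin\mathcal L$. The scheme has *$\delta$-zero knowledge* if, for all $x\in\mathcal L$, the pair $(Q,y)$ is within statistical distance $\delta$ of one fixed, samplable distribution. It is *purely arithmetic* if $D^{\rm pub}$ accepts exactly when $y=0$.

A purely arithmetic scheme with perfect completeness has perfect zero knowledge.

**Cost.** A *gate* is a multiplication of two wires of $D^{\rm priv}$, and *depth* is multiplicative depth. Linear combinations with fixed coefficients are free, as they are for parties holding linear shares. Hence evaluating or interpolating a polynomial at fixed points is free, and a polynomial product of degree at most $d$ costs $d+1$ gates and depth one.

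BBCGI allow only the constant $1$, so that the free scalars are the integers. Our circuits meet this stricter convention when the characteristic exceeds the number of fixed points used (and, in Theorem 8, $C$ has integer coefficients). To see this, take the points to be $1,2,\dots$ and clear the denominators in each interpolation. This only multiplies outputs by non-zero constants.

**Field size.** In the constructions we assume that $\mathbb F$ contains distinct *labels* $r_1,\dots,r_n$ and, disjoint from them, $O(w)$ distinct *points* $z_1,z_2,\dots$. Theorem 8 uses $O(dw)$ points. The error bounds of BBCGI need the larger field size $q\gg w^2n$.

A *proper rational function of degree $e$* is a quotient $P/R$ of coprime polynomials with $\deg P<\deg R=e$. The zero function has degree $0$.

**Definition 2** (Cauchy sketch). Sample $c_1,\dots,c_n$ uniformly from $\mathbb F\setminus\{0\}$ and put
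$$f_x(Z)=\sum_{i=1}^n\frac{c_ix_i}{Z-r_i}.$$
The *Cauchy sketch of length $L$* is $(f_x(z_1),\dots,f_x(z_L))$. Its matrix has entries $Q_{ji}=c_i/(z_j-r_i)$.

The function $f_x$ is proper, and its degree is the weight of $x$. We will use two further facts.

- *Specialization.* Regard the $c_i$ as variables. If $x$ has weight at least $e$, setting $e$ suitable $c_i$ to $1$ and the others to $0$ gives $f_x$ degree exactly $e$.
- *Schwartz–Zippel lemma.* A non-zero polynomial of degree $d$ vanishes with probability at most $d/N$ when its variables are drawn independently and uniformly from sets of size at least $N$.

## 3 Sketching for Vectors of Weight Exactly $w$

### 3.1 A private test for the degree of a rational function

The following lemma supplies the masking.

**Lemma 3** (cf. [14]). *Let $P/R$ be proper of degree $e\le K$, where $K\ge1$. If $U\in\mathcal P_{K-1}$ and $V\in\mathcal P_K$ are independent and uniform, then $UR+VP$ is uniform in $\mathcal P_{K+e-1}$.*

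*Proof.* The map $(U,V)\mapsto UR+VP$ is linear and takes values in $\mathcal P_{K+e-1}$, so it suffices to show that it is onto. Given $F\in\mathcal P_{K+e-1}$, coprimality gives $V\in\mathcal P_e$ with $VP\equiv F\pmod R$. Then $U=(F-VP)/R$ lies in $\mathcal P_{K-1}$. □

**Construction 4** (Degree test). The parameters are a target degree $k\ge1$, a bound $K>k$, and a slack $\tau\ge1$. Set $L=K+k-1+\tau$ and $s=\lceil L/\tau\rceil$. The input is $a\in\mathbb F^L$.

- $D^{\rm priv}(a)\to Y\in\mathbb F^{s\times L}$.
  - Use the private randomness as scalars $\rho_1,\dots,\rho_L$ and as the coefficients of $U_i\in\mathcal P_{K-1}$ and $V_i\in\mathcal P_K$, for $i\in[s]$.
  - Output $Y_{ij}=\rho_j\,\big(U_i(z_j)+V_i(z_j)\,a_j\big)$ for $i\in[s]$ and $j\in[L]$.
- $D^{\rm pub}(Y)\to\{0,1\}$.
  - Form the matrix $W\in\mathbb F^{s\tau\times L}$ with entries $W_{(i,t),j}=z_j^{\,t}\,Y_{ij}$, for $i\in[s]$ and $0\le t<\tau$.
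  - Accept if and only if $\operatorname{rank}W=L-1$.

The private circuit has degree three and $2sL$ gates.

**Lemma 5.** *Suppose that $a_j=f(z_j)$ for $j\in[L]$, where $f$ is proper of degree $e\le K$ and has no pole at any $z_j$. Then:*

1. *The distribution of $Y$ depends only on $e$.*
2. *We always have $\operatorname{rank}W\le L-1+e-k$.*
3. *If $e\ge k$ and $\kappa=\min(L,\,L-1+e-k)$, then some $\kappa\times\kappa$ minor of $W$ is a non-zero polynomial of degree at most $2L$ in the private randomness.*

*Hence the test rejects if $e<k$. It errs with probability at most $2L/q$ if $e=k$, where it should accept, and also if $e>k$, where it should reject.*

*Proof.* Write $f=P/R$, and put $F_i=U_iR+V_iP$ and $\rho'_j=\rho_j/R(z_j)$. Then
$$Y_{ij}=\rho'_j\,F_i(z_j).$$
The $\rho'_j$ are uniform, the $F_i$ are uniform in $\mathcal P_{K+e-1}$ by Lemma 3, and all of them are independent. This proves (1).

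Row $(i,t)$ of $W$ is the vector of values of $Z^tF_i$, scaled coordinatewise by $\rho'$. These polynomials lie in $\mathcal P_{K+e+\tau-2}$, which has dimension $L-1+e-k$. This proves (2).

For (3), the entries of $W$ have degree two in the private randomness, so it suffices to find one choice for which the rank is $\kappa$. Take $\rho'_j=1$ and $F_i=Z^{m_i}$, where
$$m_i=\min\big((i-1)\tau,\ \kappa-\tau\big).$$
This choice is attainable by Lemma 3, since $0\le\kappa-\tau\le K+e-2$. Because $s\tau\ge\kappa$, the exponents $m_i+t$ cover $0,\dots,\kappa-1$. So $W$ contains $\kappa$ rows of a Vandermonde matrix and has rank $\kappa$.

The last statement follows from (2), (3), and the Schwartz–Zippel lemma. □

### 3.2 Arbitrary non-zero entries

**Construction 6** (Sketch for weight $w$). The parameter is an integer $1\le\tau\le2w$. Take the Cauchy sketch of length $\ell=2w+\tau$. Apply Construction 4 to it with $k=w$ and $K=w+1$, so that $L=\ell$.

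**Theorem 7.** *Construction 6 is a scheme for $\mathcal L_{=w}$ with sketch size $\ell=2w+\tau$, degree three, and $2\ell\lceil\ell/\tau\rceil$ gates. It has perfect zero knowledge, completeness error at most $2\ell/q$, and soundness error at most $3\ell/(q-1)$. For $\tau=2w$, it has sketch size $4w$ and $16w$ gates.*

*Proof.* For completeness: If $x$ has weight $w$, then $f_x$ has degree $w$ for every choice of $Q$, and Lemma 5 applies.

For zero knowledge: By Lemma 5(1), $Y$ has the same distribution for every $Q$ and every valid $x$. The simulator samples $Q$ honestly. It then outputs $Y_{ij}=\rho'_jF_i(z_j)$ for uniform $\rho'_j\in\mathbb F$ and $F_i\in\mathcal P_{2w}$.

For soundness: If $x$ has weight less than $w$, the test rejects by Lemma 5(2). Suppose that $x$ has weight at least $w+1$. View the $\ell\times\ell$ minors of $W$ as polynomials in the $c_i$ and the private randomness; their degree is at most $3\ell$. Specialize $c$ so that $f_x$ has degree exactly $w+1$. By Lemma 5(3), some minor is non-zero after this specialization, so it is non-zero before it. Thus $W$ has rank $\ell$, and the test rejects, except with probability $3\ell/(q-1)$. □

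### 3.3 Restricted non-zero entries

We now use the degree test a second time, on a function whose pole at $r_i$ has higher order when $x_i$ is invalid.

**Theorem 8.** *Let $C(X)=\sum_{m=0}^dC_mX^m\in\mathbb F[X]$ have degree $d\ge1$. There is a scheme for the vectors of weight exactly $w$ whose non-zero entries are all roots of $C$. It has sketch size $O(dw)$, degree at most $2d+2$, and $O(d^2w)$ gates. Its completeness, soundness, and zero-knowledge errors are $O(dw/q)$.*

Binary vectors correspond to $C(X)=X-1$.

*Proof.* Define
$$f=\sum_i\frac{x_i}{Z-r_i},\qquad g=\sum_i\frac{x_i}{(Z-r_i)^2},\qquad h=\sum_{m=0}^dC_m\,f^{2m}g^{d-m}+\theta f^{2d-1},$$
where $\theta$ is a private uniform field element. The scheme accepts if both of the following tests accept. They use independent private randomness.

- Run Construction 6 on $x$ with $\tau=2w$.
- Run Construction 4 on the values $h(z_j)$, with $k=(2d-1)w$, $K=2dw$, and $\tau=K+k-1$. Here $s=2$ and $L<8dw$.

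The values $f(z_j)$ and $g(z_j)$ are linear in $x$, and we add them to the sketch. Each $h(z_j)$ has degree at most $2d$ in these values and $\theta$, and costs $O(d)$ gates. This gives the stated size, degree, and gate count.

By Theorem 7, the first test rejects inputs of weight other than $w$, except with probability $O(w/q)$. So let $x$ have weight $w$. The function $h$ is proper, and its poles lie among the $r_i$ with $x_i\ne0$. Expanding at such a label in powers of $u=Z-r_i$ gives
$$h=x_i^dC(x_i)\,u^{-2d}+\big(\beta_i+\theta x_i^{2d-1}\big)u^{-(2d-1)}+\cdots,$$
where $\beta_i$ does not depend on $\theta$.

For all but at most $w$ values of $\theta$, the second coefficient is non-zero at all $w$ labels. For such $\theta$, the pole at $r_i$ has order $2d-1$ if $C(x_i)=0$, and order $2d$ otherwise. So the degree of $h$ is $k$ plus the number of invalid entries, and it is at most $K$.

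Completeness and soundness now follow from Lemma 5. For valid $x$ and such $\theta$, Lemma 5(1) shows that the second output has a fixed distribution, independent of $Q$ and of the first output. This gives $(w/q)$-zero knowledge. □

## 4 Sketching for Vectors of Weight at Most $w$

The output of Construction 4 reveals the degree when it is below the target, so it does not give zero knowledge for $\mathcal L_{\le w}$. We instead compute a polynomial that vanishes on all valid inputs.

### 4.1 A scheme with sketch size $2w+1$

**Construction 9** (Pivots). Given $a\in\mathbb F^L$, set $(u^1_j,v^1_j)=(1,a_j)$ for $j\in[L]$. For $t=1,\dots,L$, define $(\sigma_t,p_t)=(u^t_t,v^t_t)$ and
$$T_t(Z)=\begin{pmatrix}0&p_t(Z-z_t)\\ p_t&-\sigma_t\end{pmatrix},\qquad \begin{pmatrix}u^{t+1}_j\\ v^{t+1}_j\end{pmatrix}=T_t(z_j)\begin{pmatrix}u^t_j\\ v^t_j\end{pmatrix}\quad(j\in[L]).$$
We call $p_1,\dots,p_L$ the *pivots*.

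The superscripts are indices. By induction, $p_t$ is a polynomial of degree at most $2^{t-1}$ in $a$. The recurrence involves no division, so it remains defined when a pivot vanishes.

**Lemma 10.** *All $L$ pivots can be computed with $O(L\log L)$ gates and depth $O(L)$.*

*Proof.* We describe a recursive procedure for an interval $[t,t']$ of length $N$. It receives the pairs $(u^t_j,v^t_j)$ for $j\in[t,t']$. It returns $p_t,\dots,p_{t'}$ and the coefficients of $T_{t'}\cdots T_t$, a matrix of degree at most $N$.

If $N=1$, the outputs are linear in the inputs. Otherwise, the procedure does the following:

1. Recurse on the first half of the interval.
2. Evaluate the resulting matrix at the points of the second half, which is free.
3. Apply these evaluations to the pairs of the second half, using four gates per pair.
4. Recurse on the second half.
5. Multiply the two matrices, using at most $8(N+1)$ gates.

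Apart from its two recursive calls, the procedure uses $O(N)$ gates and depth two. Solving the recurrences gives the lemma. □

**Lemma 11.** *Let $a$ be the Cauchy sketch of $x$ of length $L$, and let $k\ge1$ satisfy $2k-1\le L$.*

1. *If $x$ has weight less than $k$, then $p_{2k-1}=0$.*
2. *If $x$ has weight at least $k$, then $p_{2k-1}\ne0$ except with probability $k^2/(q-1)$.*

*Proof.* For (1), write $f_x=P/R$ with $\deg P<\deg R\le k-1$. We claim that for each $t$ there are polynomials $A_t,B_t$ and scalars $\gamma^t_j$ such that
$$(u^t_j,v^t_j)=\gamma^t_j\big(A_t(z_j),B_t(z_j)\big)\ \text{ for all } j,\qquad \deg A_t<k-\lfloor t/2\rfloor,\qquad \deg B_t<k-\lceil t/2\rceil .$$
Here the zero polynomial has degree $-\infty$.

For $t=1$, take $A_1=R$, $B_1=P$, and $\gamma^1_j=1/R(z_j)$. For the inductive step, note that $p_tA_t-\sigma_tB_t$ vanishes at $z_t$, because $(\sigma_t,p_t)$ is a multiple of $(A_t(z_t),B_t(z_t))$. We may therefore take
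$$A_{t+1}=p_tB_t,\qquad B_{t+1}=\frac{p_tA_t-\sigma_tB_t}{Z-z_t},\qquad \gamma^{t+1}_j=(z_j-z_t)\gamma^t_j .$$
These satisfy the degree bounds. At $t=2k-1$ the bound forces $B_t=0$, so $p_t=0$.

For (2), fix $t\le 2k-1$ and consider the linear system
$$E(z_j)+F(z_j)\,a_j=0\quad(j\in[t]),\qquad E\in\mathcal P_{\lfloor t/2\rfloor},\quad F\in\mathcal P_{\lceil t/2\rceil}.\tag{1}$$
It has $t$ equations and $t$ unknowns. Its determinant $\Delta_t$ is a polynomial of degree at most $e=\lceil t/2\rceil\le k$ in the $c_i$.

*The polynomial $\Delta_t$ is non-zero.* Specialize $c$ so that $f_x=P/R$ has degree exactly $e$. For any solution of (1), the polynomial $ER+FP$ has degree less than $t$ and has $t$ roots, so it is zero. Then $R$ divides $F$. Since $\deg F<e$, we get $F=0$ and hence $E=0$.

*If $p_t$ is the first pivot to vanish, then $\Delta_t=0$.* Let $(E_t,F_t)$ be the second row of $T_{t-1}\cdots T_1$. This row is non-zero, since $\det T_i=-p_i^2(Z-z_i)\ne0$ for $i<t$. We have $(E_1,F_1)=(0,1)$, $(E_2,F_2)=(p_1,-\sigma_1)$, and
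$$(E_{i+1},F_{i+1})=p_ip_{i-1}(Z-z_{i-1})\,(E_{i-1},F_{i-1})-\sigma_i\,(E_i,F_i)\qquad(i\ge2).$$
By induction, $(E_t,F_t)$ meets the degree bounds in (1). Moreover, $E_t(z_j)+F_t(z_j)a_j=v^t_j$. This value is zero for $j=t$ by assumption. It is zero for $j<t$ because $T_j(z_j)$ annihilates $(\sigma_j,p_j)^{\mathsf T}$. So (1) has a non-zero solution.

Combining the two claims, some pivot up to $p_{2k-1}$ vanishes with probability at most
$$\sum_{t=1}^{2k-1}\frac{\lceil t/2\rceil}{q-1}=\frac{k^2}{q-1}.\qquad\square$$

Although the pivots have exponential degree, the error depends only on the low degrees of the $\Delta_t$.

**Theorem 12.** *There is a purely arithmetic scheme for $\mathcal L_{\le w}$ with sketch size $2w+1$ and $O(w\log w)$ gates. It has perfect completeness, perfect zero knowledge, and soundness error at most $(w+1)^2/(q-1)$. Its circuit is deterministic and has depth $O(w)$ and degree at most $4^w$.*

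*Proof.* Take the Cauchy sketch of length $2w+1$ and output $p_{2w+1}$. Apply Lemma 10, and Lemma 11 with $k=w+1$. □

### 4.2 Fewer gates and lower degree by hashing

**Theorem 13.** *Let $\lambda\ge1$ and $\Lambda=\lambda+\log_2(w+1)$. There is a purely arithmetic scheme for $\mathcal L_{\le w}$ with sketch size at most $4(w+1)$ and $O(w\log\Lambda)$ gates. It has perfect completeness, perfect zero knowledge, and soundness error $2^{-\lambda}+O(w\Lambda/q)$. Its circuit has depth $O(\Lambda)$ and degree $2^{O(\Lambda)}$.*

*Proof idea.* The full proof is in Appendix A. We hash the coordinates into buckets that each receive about $\Lambda$ of any given $w+1$ non-zero entries. The pivots of a bucket serve as the coefficients of a polynomial whose degree is at most the weight in that bucket. We multiply these polynomials in a binary tree and output the coefficient of $X^{w+1}$. The load of a subtree is concentrated, so each node needs to keep only a narrow window of coefficients. The whole tree then costs $O(w)$ gates. □

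## 5 Lower Bounds

The results of this section do not use the field-size assumption of Section 2.

### 5.1 Number of multiplication gates

**Theorem 14.** *Consider a scheme for $\mathcal L_{=w}$ or $\mathcal L_{\le w}$ whose completeness, soundness, and zero-knowledge errors are at most $\epsilon$. If its private circuit has $M$ gates, then*
$$M\ \ge\ \frac w2\Big(1-4\epsilon-\frac{5w}{q}\Big).$$

*Proof.* Let $\mathcal D(Q,x)$ be the distribution of the output, and let $\alpha(Q,x)$ be the acceptance probability, both over the private randomness. For any two fixed valid inputs $x,x'$, zero knowledge implies that $\mathcal D(Q,x)$ and $\mathcal D(Q,x')$ have statistical distance at most $2\epsilon$ on average over $Q$.

Fix $Q$. Each of the $2M$ gate inputs is an affine function of the sketch, the private randomness, and earlier gates. Its sketch part defines a linear form in $x$. Let $N_Q$ be the space of vectors supported on $[w]$ on which all these forms vanish, so that $\dim N_Q\ge w-2M$.

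Adding $\Delta\in N_Q$ to the input leaves every gate value unchanged, by induction over the gates. Hence $\mathcal D(Q,x+\Delta)$ is a translate of $\mathcal D(Q,x)$ by a vector that depends only on $Q$ and $\Delta$.

Now sample $Q$ and a uniform $i\in[w]$. Then sample the following uniformly and independently:

- a vector $\Delta\in N_Q$;
- a vector $x$ supported on $[w]$;
- a vector $x'$ supported on $[w+1]\setminus\{i\}$.

The pair $(x,x')$ is independent of $Q$, and so is $x+\Delta$. Each of these three vectors has weight exactly $w$, and is therefore valid, except with probability $w/q$.

Translation preserves statistical distance. So the distance between $\mathcal D(Q,x+\Delta)$ and $\mathcal D(Q,x'+\Delta)$ equals the distance between $\mathcal D(Q,x)$ and $\mathcal D(Q,x')$. Its expectation is at most $2\epsilon+2w/q$. Completeness gives $\mathbb E\,\alpha(Q,x+\Delta)\ge1-\epsilon-w/q$, and thus
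$$\mathbb E\,\alpha(Q,x'+\Delta)\ \ge\ 1-3\epsilon-3w/q .$$

On the other hand, at most $2M$ coordinates in $[w]$ vanish identically on $N_Q$. For every $Q$ and every $i$ outside this set, $x'+\Delta$ is uniform among the vectors supported on $[w+1]$. Such a vector has weight $w+1$ except with probability $(w+1)/q$. Soundness gives
$$\mathbb E\,\alpha(Q,x'+\Delta)\ \le\ 2M/w+\epsilon+(w+1)/q .$$
The two inequalities prove the theorem. □

Together, Theorems 7 and 14 show that $\mathcal L_{=w}$ needs exactly $\Theta(w)$ gates when the errors are at most $1/10$ and $q\ge n+cw$, for a sufficiently large constant $c$.

### 5.2 Sketch size

**Theorem 15.** *Consider a purely arithmetic, perfectly complete scheme for $\mathcal L_{\le w}$ with sketch size $\ell\le2w$ and degree at most $d$, where $1\le d<q$. If $n\ge2wd^\ell$, then its soundness error is at least $(2d^\ell)^{-(w+1)}$.*

The bound does not depend on $q$. So the sketch size in Theorem 12 is optimal among such schemes whose degree is independent of $n$ and $q$ and whose error tends to zero as $q$ grows.

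*Proof idea.* The full proof is in Appendix B. Many columns of $Q$ lie on one irreducible cone $X$, and the decision polynomials vanish on all sums of $w$ points of $X$. Until the variety of such sums stabilizes, each new summand raises its dimension by at least two. In dimension at most $2w$, it must stabilize within $w$ summands. The decision polynomials then also vanish on sums of $w+1$ points. □

## 6 Open Questions

For weight at most $w$, a gap remains between $\Omega(w)$ gates and our upper bounds. We also do not know how to combine a near-linear gate count with constant degree for this language. For weight exactly $w$, it is open whether $O(w)$ gates are possible at sketch size exactly $2w+1$. Finally, Theorem 15 leaves open whether a public predicate allows shorter sketches.

## A Proof of Theorem 13

If $w+1<3\Lambda$, the scheme of Theorem 12 has all the required properties. Otherwise, choose $m=2^H$ so that $\mu=(w+1)/m$ lies in $[3\Lambda,6\Lambda)$. Let $K=\lfloor2\mu\rfloor$. For $0\le h\le H$, define the window
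$$I_h=\{\,j\in\mathbb Z:\ |j-2^h\mu|\le2^{h/2}\mu\,\}.$$
Note that $I_0=\{0,\dots,K\}$ and $w+1\in I_H$.

**The sketch.** Assign each coordinate independently to a uniform bucket in $[m]$. For each bucket, take the Cauchy sketch of length $2K-1$ of the restriction of $x$ to that bucket. The total size is at most $4m\mu=4(w+1)$.

**The circuit.** For each bucket $b$, set $N_{b,0}=1$, and for $j\in[K]$ let $N_{b,j}$ be the pivot $p_{2j-1}$ of that bucket. Using private uniform elements $\theta_{b,j}$, form
$$\Phi_b(X)=\sum_{j=0}^K\theta_{b,j}N_{b,j}X^j .$$
Place these polynomials at the leaves of a complete binary tree. A node at height $h$ multiplies the polynomials of its children and deletes the terms whose exponents lie outside $I_h$. The output is the coefficient of $X^{w+1}$ at the root.

Call $(j_1,\dots,j_m)$ *admissible* if $\sum_bj_b=w+1$ and, for every node, the sum of the $j_b$ over its leaves lies in the window for its height. The output equals
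$$\sum_{(j_1,\dots,j_m)\text{ admissible}}\ \prod_{b=1}^m\theta_{b,j_b}N_{b,j_b}.\tag{2}$$

**Cost.** By Lemma 10, the leaves use $O(mK\log K)=O(w\log\Lambda)$ gates. At height $h\ge1$ there are $m/2^h$ nodes. Each multiplies two polynomials supported on $O(2^{h/2}\mu)$ consecutive exponents. So the internal nodes use
$$O\Big(\sum_{h\ge1}m\mu\,2^{-h/2}\Big)=O(w)$$
gates in total. The depth is $O(K+H)=O(\Lambda)$, and the degree is at most $m(4^K+1)=2^{O(\Lambda)}$.

**Completeness and zero knowledge.** Let $x$ have weight at most $w$. For every admissible tuple, some bucket $b$ has weight less than $j_b$. Then $N_{b,j_b}=0$ by Lemma 11(1). So (2) is always zero.

**Soundness.** Fix a set $J$ of $w+1$ coordinates in the support of $x$, and let $j_b$ be the number of them in bucket $b$. The number below a given node at height $h$ is binomial with mean $2^h\mu$.

The Chernoff bound says that a binomial variable with mean $\nu$ deviates from $\nu$ by more than $\delta\nu$ with probability at most $2e^{-\delta^2\nu/3}$, for $0<\delta\le1$. Taking $\delta=2^{-h/2}$, a node falls outside its window with probability at most $2e^{-\mu/3}\le2^{1-\Lambda}$. There are fewer than $2m$ nodes, and $4m\le w+1$ because $\mu\ge6$. So $(j_1,\dots,j_m)$ is admissible except with probability
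$$4m\,2^{-\Lambda}\le2^{-\lambda}.$$

Fix an assignment to buckets for which the tuple is admissible. Bucket $b$ has weight at least $j_b$, and $j_b\le K$. By Lemma 11(2), all the $N_{b,j_b}$ are non-zero except with probability
$$\sum_b\frac{j_b^2}{q-1}\le\frac{K(w+1)}{q-1}.$$
When they are all non-zero, (2) is a non-zero polynomial of degree $m$ in the $\theta_{b,j}$, because distinct tuples give distinct monomials. It then vanishes with probability at most $m/q$. The three error terms sum to $2^{-\lambda}+O(w\Lambda/q)$. □

## B Proof of Theorem 15

We work over the algebraic closure $\overline{\mathbb F}$. A *cone* is a non-empty Zariski-closed set that is closed under scalar multiplication. We use one consequence of Bézout's inequality [12]: a subset of $\overline{\mathbb F}^\ell$ defined by polynomials of degree at most $d$ has at most $d^\ell$ irreducible components.

**Lemma 16** (cf. [1]). *Let $X\subseteq\overline{\mathbb F}^\ell$ be an irreducible cone, and let $S_j$ be the closure of the set of sums of $j$ points of $X$. If $\ell\le2w$, then $S_{w+1}=S_w$.*

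*Proof.* The $S_j$ form an increasing chain of irreducible cones. Once two consecutive terms agree, the chain is constant from there on.

If $\dim X\le1$, then $X$ is a linear space and the claim is immediate. So assume $\dim X\ge2$. If $\dim S_{j+1}\ge\dim S_j+2$ for all $1\le j<w$, then $\dim S_w\ge2w\ge\ell$, and $S_w$ is the whole space.

Otherwise, fix $j<w$ with $\dim S_{j+1}\le\dim S_j+1$. Consider the closed set
$$X'=\{y\in X:\ S_j+\overline{\mathbb F}y\subseteq S_j\}.$$
If $X'=X$, then $S_{j+1}=S_j$. If not, $X\setminus X'$ is dense in $X$.

For $y\in X\setminus X'$, the closure of $S_j+\overline{\mathbb F}y$ is irreducible, strictly contains $S_j$, and lies in $S_{j+1}$. By comparing dimensions, it equals $S_{j+1}$. Hence $S_{j+1}+y\subseteq S_{j+1}$. By density this holds for all $y\in X$, so $S_{j+2}=S_{j+1}$. Since $j+1\le w$, the lemma follows. □

*Proof of Theorem 15.* Fix $Q$. Let $Y_0$ be the union of the $\overline{\mathbb F}$-spans of its individual columns. Let $Y$ be the common zero set of all homogeneous polynomials of degree at most $d$ that vanish on every column. Let $f$ be any output polynomial of the circuit, with the private randomness fixed arbitrarily.

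By perfect completeness, $f$ vanishes on every $\mathbb F$-linear combination of $w$ columns. Since $d<q$, it also vanishes on every $\overline{\mathbb F}$-linear combination of them. That is, $f$ vanishes on all sums of $w$ points of $Y_0$.

Now fix any vector $v$. If $y\mapsto f(v+y)$ vanishes on $Y_0$, then each of its homogeneous parts vanishes on every column, so it vanishes on $Y$. Replacing the summands one at a time, we conclude that $f$ vanishes on all sums of $w$ points of $Y$.

The set $Y$ contains every column and has at most $d^\ell$ irreducible components, each of which is a cone. So some component $X$, depending only on $Q$, contains at least $n/d^\ell$ of the columns. By Lemma 16, $f$ vanishes on all sums of $w+1$ points of $X$. The scheme therefore accepts the indicator vector of any $w+1$ coordinates whose columns lie in $X$.

A uniformly random set of $w+1$ coordinates has this property with probability at least
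$$\Big(\frac{n/d^\ell-w}{n}\Big)^{w+1}\ \ge\ (2d^\ell)^{-(w+1)}.$$
This holds for every $Q$. By averaging, some fixed vector of weight $w+1$ is accepted with at least this probability. □
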